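# Autocorrelations and De-initialising without Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a reversible Markov chain, the maximal lag-$k$ autocorrelation $\gamma_k$ determines the $L^2$ convergence rate $r$, and can be computed from a functionally de-initialising chain. We ask how much of this survives for arbitrary stationary chains. If $\gamma_k\le 1/m$ for an integer $m\ge2$, then $r^k\le 1/\big(m\sin\frac{\pi}{2m+2}\big)$, and this is attained when $k=1$. For any finite set of lags, maximal autocorrelations below $\cos(\pi/p)$ force $r<1$, where $p$ is the least odd prime dividing none of the lags; this threshold is exact. Passing to a de-initialising function changes $1-\gamma_k$ by at most a factor of two, which is attained at every lag.

## 1. Introduction.

Small autocorrelations are widely taken as evidence that a Markov chain Monte Carlo algorithm converges quickly. Roberts and Rosenthal (2001), henceforth RR, justify this for reversible chains. They also show that it is then enough to examine functions of a de-initialising chain. Many samplers are not reversible, among them the deterministic-scan Gibbs sampler which appears in their examples. This paper asks how far their results extend to such chains.

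Let $\{X_n\}$ be a stationary Markov chain on a standard Borel space, with transition operator $P$. Its stationary distribution, assumed not to be a point mass, is written $\mu$, since we need $\pi$ for the number. For real, nonconstant $h\in L^2(\mu)$, put

$$AC_{h,k}=\operatorname{corr}\big(h(X_0),h(X_k)\big),\qquad \gamma_k=\sup_h|AC_{h,k}|.$$

Let $P_0$ be the restriction of $P$ to the mean-zero functions in complex $L^2(\mu)$, and put

$$\rho_n=\|P_0^n\|=\sup_{g,h}\operatorname{corr}\big(g(X_0),h(X_n)\big),\qquad r=\lim_{n\to\infty}\rho_n^{1/n}.$$

Thus $\rho_n$ is the usual maximal correlation, and $r$ is the spectral radius of $P_0$. These govern convergence in total variation, since by Cauchy–Schwarz

$$\|\mu_0P^n-\mu\|_{TV}\le \tfrac12\,\rho_n\,\big\|d\mu_0/d\mu-1\big\|_{L^2(\mu)}. \tag{1}$$

For reversible chains, RR prove that $\gamma_k=r^k$ (their Proposition 8). If also $\{f(X_n)\}$ is a de-initialising Markov chain, they prove that $\gamma_k$ equals

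$$\gamma_k^f=\sup_g|AC_{g\circ f,k}|$$

(their Theorem 7). Their Appendix identifies an obstacle to going further. A rotation of the plane through a right angle has norm one, yet its real quadratic form vanishes. Thus Hilbert space arguments alone cannot give $r<1$, even from $\gamma_1=0$.

We show that the positivity of $P$ overcomes this obstacle, up to precise limits. For every stationary chain, the following hold.

(a) If $\gamma_k\le1/m$ for an integer $m\ge2$, then $r^k\le 1/\big(m\sin\frac{\pi}{2m+2}\big)$. For $k=1$ this is attained for every $m$, as is the limiting bound $2/\pi$ when $\gamma_1=0$. For every $k$ there is a chain with $\gamma_k=0$ and $r^k>1/e$.

(b) Let $K$ be a finite set of lags, and let $p$ be the least odd prime dividing no member of $K$. If $\max_{k\in K}\gamma_k<\cos(\pi/p)$, then $r<1$, with an explicit bound. This threshold is exact for every $K$.

(c) If $\gamma_k<(\sqrt5-1)/4$, then $\rho_k<1$, with an explicit bound. This threshold is exact for $k=1$.

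(d) If $\{f(X_n)\}$ is de-initialising, then $\gamma_k\le(1+\gamma_k^f)/2$, and this is attained for every $k$. The bounds on $r$ in (a) and (b) hold with $\gamma_k^f$ in place of $\gamma_k$.

For instance, the threshold in (b) is $1/2$ for the single lag $40$, but $\cos(\pi/7)\approx0.90$ for the single lag $30$. For the lags $1,\dots,40$ together it is $\cos(\pi/41)$.

The number $\gamma_k$ is the norm of $(P_0^k+P_0^{*k})/2$, the *additive reversibilisation* of $P_0^k$. The classical discrete-time bounds based on this operator (Mihail, 1989; Fill, 1991) require a holding probability. Other approaches start from different quantities, such as the operators $P^{*k}P^k$ (Fill, 1991; Paulin, 2015), or singular values of the generator or of the two-point motion (Chatterjee, 2023; Eberle and Lörler, 2026). De-initialising has been extended to Wasserstein distances by Hasenpflug (2026). Our bounds use only $\gamma_k$, and need neither a holding probability nor a transition density.

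The closest precedent for (a) known to us comes from matrix theory. Pick (1922) showed that a real skew-symmetric $N\times N$ matrix with entries in $[-1,1]$ has norm at most $\cot(\pi/2N)$, and Brauer and Gentry (1968) obtained the corresponding bound for eigenvalues of tournaments. The bound $2/\pi$ at $\gamma_k=0$ is a limiting form of Pick's inequality, because $P^k$ then has a density bounded by $2$. When $\gamma_k>0$ no such entrywise bound is available. Result (a) shows that the same cotangent bound persists, with a spectral hypothesis replacing both the dimension and the bound on the entries.

Section 2 proves the upper bound in (a), and Section 3 constructs all of the extremal examples. Sections 4 and 5 prove (b) and (c). Section 6 treats de-initialising chains.

## 2. Implications of small autocorrelations.

Write $\langle g,h\rangle=\int g\bar h\,d\mu$ and $\operatorname{Var}z=\|z\|^2-|\mu(z)|^2$. Applying the definition of $\gamma_k$ to the real and imaginary parts of $z\in L^2(\mu)$ gives

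$$\Big|\operatorname{Re}\langle P^kz,z\rangle-|\mu(z)|^2\Big|\le\gamma_k\operatorname{Var}z .$$

Consequently

$$\operatorname{Re}\langle P^kz,z\rangle\ge-\gamma_k\|z\|^2, \tag{2}$$

and

$$(1-\gamma_k)\operatorname{Var}z\;\le\;\|z\|^2-\operatorname{Re}\langle P^kz,z\rangle\;\le\;2\operatorname{Var}z. \tag{3}$$

**Theorem 1.** *Let $m\ge2$ be an integer, and put $R_m=1/\big(m\sin\frac{\pi}{2m+2}\big)$. If $\gamma_k\le1/m$, then*

$$r^k\le R_m,\qquad\text{and}\qquad \rho_{nk}\le2R_m^{\,n}\quad\text{for all }n\ge1.$$

*If $\gamma_k=0$, then $r^k\le\rho_k\le2/\pi$. For $k=1$, each of these bounds on $r$ is attained.*

Here $R_2=1$, $R_3\approx0.871$, $R_4\approx0.809$, and $R_m\to2/\pi$.

The proof transfers the problem to the circle $\mathbf T=\mathbf R/2\pi\mathbf Z$. Given $z=|z|e^{i\Theta}$, with $\Theta$ measurable, define

$$z_l=|z|\,e^{il\Theta},\qquad l=1,2,\dots$$

This device is borrowed from the proof that the peripheral spectrum of a positive operator is cyclic (see Schaefer, 1974, Chapter V). We apply it to functions which need not be eigenfunctions.

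**Lemma 2.** *For each $k\ge1$ and each $z$ with $\|z\|=1$, there is a probability measure $\nu$ on $\mathbf T$ such that*

$$\int e^{ilt}\,\nu(dt)=\langle P^kz_l,z_l\rangle\qquad\text{for all }l\ge1.$$

**Proof.** The nonnegative measure

$$B\mapsto\mathbf E\Big[|z(X_0)|\,|z(X_k)|\;\mathbf 1_B\big(\Theta(X_k)-\Theta(X_0)\big)\Big]$$

has the required Fourier coefficients. By Cauchy–Schwarz its mass is at most one. Spreading the missing mass uniformly over $\mathbf T$ changes none of the coefficients with $l\ge1$. ∎

**Proof of Theorem 1.** Put $N=m+1$. Lemma A1 in the Appendix supplies a constant $a$ and numbers $b_1,\dots,b_{N-2}\ge0$ such that

$$|\sin t|\le a-\sum_j b_j\cos 2jt\quad\text{for all }t,\qquad\qquad a+\frac1m\sum_jb_j=\frac1m\cot\frac{\pi}{2N}.$$

Let $z$ have mean zero and norm one, and take $\nu$ from Lemma 2. Applying (2) to $z_{2j}$ shows that $\int\cos2jt\,\nu(dt)\ge-1/m$. Therefore

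$$\big|\operatorname{Im}\langle P^kz,z\rangle\big|\le\int|\sin t|\,\nu(dt)\le\frac1m\cot\frac\pi{2N}.$$

Also $|\operatorname{Re}\langle P^kz,z\rangle|\le1/m$. Since $1+\cot^2=1/\sin^2$, we obtain $|\langle P^kz,z\rangle|\le R_m$.

Thus the numerical radius $w(T)=\sup_{\|z\|=1}|\langle Tz,z\rangle|$ of $T=P_0^k$ is at most $R_m$. On a complex Hilbert space,

$$\|T^n\|\le2w(T^n)\le2w(T)^n,$$

the second step being Berger's power inequality (see Pearcy, 1966). This bounds $\rho_{nk}$, and taking $n$th roots bounds $r^k$.

If $\gamma_k=0$, we may let $m\to\infty$. In this case $T$ is skew-adjoint, so $\rho_k=w(T)\le2/\pi$. Attainment is shown in Examples 1 and 2 below. ∎

**Remark.** Let $R(\gamma)$ be the supremum of $r$ over all chains with $\gamma_1\le\gamma$. Theorem 1 gives $R(0)=2/\pi$ and $R(1/m)=R_m$. By monotonicity,

$$R(\gamma)=\frac2\pi(1+\gamma)+O(\gamma^2)\qquad\text{as }\gamma\to0.$$

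We have not determined $R(\gamma)$ exactly at the other points of $(0,1/2)$.

## 3. Examples.

The first three examples are random walks on $\mathbf T$ or on a finite cyclic group, with $\mu$ uniform. For such a walk, the characters form an orthonormal basis of eigenfunctions. If the nontrivial characters have eigenvalues $\lambda_j$, then

$$r=\sup_j|\lambda_j|,\qquad \gamma_k=\sup_j|\operatorname{Re}\lambda_j^k|.$$

**1.** *The slowest chains with $\gamma_1=1/m$.* For $m=2$, the rotation $x\mapsto x+1$ of $\mathbf Z_3$ has $\gamma_1=1/2$ and $r=1$.

For $m\ge3$, put $N=m+1$, $t_l=\pi l/N$ and $u(t)=\cos t-\cos3t$. Consider the walk on $\mathbf Z_{2N}$ which takes the step $l\in\{1,\dots,m\}$ with probability

$$w_l=\frac1m\Big(1+\frac2N\,u(t_l)\Big).$$

These numbers are nonnegative because $N\ge4$. They sum to one because $u(\pi-t)=-u(t)$.

Here $\lambda_j=\sum_lw_le^{ijt_l}$. The function $u$ is even and vanishes at $0$ and $\pi$. Hence, for $j\not\equiv0\pmod{2N}$,

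$$\operatorname{Re}\lambda_j=\frac1{2m}\Big(-1-(-1)^j+\frac2N\sum_{l=0}^{2N-1}u(t_l)\cos jt_l\Big).$$

By orthogonality, this equals $1/m$ if $j\equiv\pm1$. It equals $-1/m$ if $j\equiv\pm3$ or $j$ is even, and is zero otherwise. So $\gamma_1=1/m$.

Using $u(\pi-t)=-u(t)$ again,

$$\operatorname{Im}\lambda_1=\frac1m\sum_{l=1}^m\sin t_l=\frac1m\cot\frac\pi{2N}.$$

Thus $|\lambda_1|=R_m$.

**2.** *Chains with no autocorrelation at lag $k$.* Consider the walk on $\mathbf T$ whose steps have density

$$\frac1\pi\,\sin\frac{\pi}{2k}\,\Big(\cot\frac t2\Big)^{1-1/k},\qquad0<t<\pi. \tag{4}$$

For $k=1$ the steps are uniform on $(0,\pi)$, and $\lambda_j=((-1)^j-1)/(ij\pi)$. Hence $\gamma_1=0$ and $r=2/\pi$.

For $k\ge2$, put $\alpha=1-1/k$ and

$$\Phi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^\alpha=1+\sum_{j\ge1}\phi_j\zeta^j,\qquad|\zeta|<1.$$

The $\phi_j$ are real, and $\phi_1=2\alpha$. The boundary values of $\Phi$ are $|\cot(t/2)|^\alpha e^{\pm i\alpha\pi/2}$, with the sign of $t\in(-\pi,\pi)$. Since $\alpha<1$, dominated convergence identifies their Fourier series with the Taylor series of $\Phi$.

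The function

$$\frac{\operatorname{Im}\big(e^{i\alpha\pi/2}\,\Phi(e^{it})\big)}{2\pi\sin(\alpha\pi/2)}$$

equals (4) on $(0,\pi)$ and vanishes on $(-\pi,0)$. Reading off its Fourier coefficients shows that (4) integrates to one, and that

$$\lambda_j=\overline{\lambda_{-j}}=\frac{\phi_j\,e^{i\pi/2k}}{2\cos(\pi/2k)},\qquad j\ge1.$$

Every $\lambda_j^k$ is purely imaginary, so $\gamma_k=0$. On the other hand,

$$\log|\lambda_1|=\log\Big(1-\frac1k\Big)-\log\cos\frac\pi{2k}\;\ge\;-\frac1k-\frac1{k^2}+\frac{\pi^2}{8k^2}\;>\;-\frac1k,$$

so $r^k>1/e$.

Together with Theorem 1, this places the worst relaxation time $1/\log(1/r)$ compatible with $\gamma_k=0$ between $k$ and $k/\log(\pi/2)<2.22\,k$. We do not know the exact constant for $k\ge2$.

**3.** *Noisy rotations.* Let $p$ be an odd prime, and write $c=\cos(\pi/p)$. The rotation $x\mapsto x+1$ of $\mathbf Z_p$ has $r=1$. It has $\gamma_k=c$ whenever $p\nmid k$.

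Fix such a $k$. Now take the step $1$ with probability $1-2\epsilon$, and each of the steps $1\pm k$ with probability $\epsilon$. The eigenvalues of $P_0^k$ become

$$e^{2\pi il/p}\Big(1-2\epsilon\big(1-\cos(2\pi l/p)\big)\Big)^k,\qquad l=1,\dots,p-1.$$

For small $\epsilon$, the largest modulus occurs at $l=1$, and the largest absolute real part occurs at $l=(p-1)/2$. Therefore

$$\lim_{\epsilon\downarrow0}\frac{1-r^k}{c-\gamma_k}=\frac{1-\cos(2\pi/p)}{c(1+c)}=\frac{2(1-c)}{c}<\frac{20}{p^2}.$$

**4.** *A four-state chain with maximal correlation one.* Let $\gamma=(\sqrt5-1)/4$, so that $4\gamma^2+2\gamma=1$. On the states $00,01,10,11$, in this order, let

$$P=\begin{pmatrix}1/2&1/2&0&0\\0&0&2\gamma&4\gamma^2\\1&0&0&0\\0&0&1-2\gamma^2&2\gamma^2\end{pmatrix},\qquad \mu\propto\Big(2,\;1,\;1,\;\frac{4\gamma^2}{1-2\gamma^2}\Big).$$

The first digit of $X_1$ equals the second digit of $X_0$, so $\rho_1=1$.

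The operator $(P+P^*)/2$ commutes with the exchange of $01$ and $10$. It has eigenvalue $-\gamma$ on $\mathbf 1_{01}-\mathbf 1_{10}$. On functions which agree at $01$ and $10$, it acts as

$$\begin{pmatrix}1/2&1/2&0\\1/2&\gamma&2\gamma^2\\0&1-2\gamma^2&2\gamma^2\end{pmatrix}.$$

This stochastic matrix has trace $1$ and determinant $-\gamma^2$, so its eigenvalues are $1$ and $\pm\gamma$. Hence $\gamma_1=(\sqrt5-1)/4$.

**5.** *Sliding windows.* Fix $k\ge1$ and $\beta\in[0,1]$. Let $\xi_0,\dots,\xi_{k-1}$ be uniform random signs, and let $\epsilon_0,\epsilon_1,\dots$ be random signs of mean $\beta$, all independent. Define $\xi_{n+k}=\xi_n\epsilon_n$, and put

$$X_n=(\xi_n,\dots,\xi_{n+k}),\qquad Y_n=f(X_n)=(\xi_n,\dots,\xi_{n+k-1}).$$

Both are stationary Markov chains. For $n\ge1$, the sign $\epsilon_n$ is independent of $(X_0,Y_n)$. So $X_n$ is conditionally independent of $X_0$ given $Y_n$; that is, $\{Y_n\}$ is de-initialising.

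In $k$ steps, each coordinate of $Y_0$ is multiplied by an independent sign of mean $\beta$. A product of $j$ distinct coordinates is therefore an eigenfunction of the $k$-step operator, with eigenvalue $\beta^j$. These products form an orthonormal basis, so $\gamma_k^f=\beta$. However, $h(X_0)=\xi_0+\xi_k$ has

$$AC_{h,k}=\frac{1+2\beta+\beta^2}{2+2\beta}=\frac{1+\beta}2 .$$

## 4. The threshold for a set of lags.

We now find how large the autocorrelations may be while still guaranteeing a geometric rate.

**Theorem 3.** *Let $K$ be a finite nonempty set of positive integers, with largest member $L$. Let $p$ be the least odd prime dividing no member of $K$. If $\Gamma=\max_{k\in K}\gamma_k$ is less than $\cos(\pi/p)$, then*

$$r^L\le1-\frac{\cos(\pi/p)-\Gamma}{9p^2}.$$

*For every $K$, some chain has $\Gamma=\cos(\pi/p)$ and $r=1$. For every one-element $K$, the bound becomes false if $1/9$ is replaced by $20$.*

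The idea is that a spectral value very near the unit circle must lie near a root of unity. Its order must be odd, less than $p$, and coprime to every lag.

**Proof.** The last two assertions follow from Example 3. For the bound, put $\Delta=\cos(\pi/p)-\Gamma$ and $\delta=1-r^L$. Suppose for a contradiction that $9p^2\delta<\Delta$.

Choose $\lambda=re^{2\pi ix}$ in the spectrum of $P_0$. It lies on the boundary of the spectrum, so there are mean-zero unit vectors $z^{(n)}$ with $\|(P-\lambda)z^{(n)}\|\to0$. Passing to a subsequence, we may assume that

$$c(j,l)=\lim_n\big\langle P^jz^{(n)}_l,z^{(n)}_l\big\rangle\qquad\text{and}\qquad v(l)=\lim_n\operatorname{Var}z^{(n)}_l$$

exist for $1\le j\le L$ and $1\le l\le3p$. Note that $c(j,1)=\lambda^j$ and $v(1)=1$.

For real $u$, the sequence $a_l=e^{ilu}-1-il\sin u$ satisfies

$$a_0=0,\qquad |a_1|=1-\cos u,\qquad |a_{l+1}-2a_l+a_{l-1}|=2(1-\cos u).$$

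Summing twice gives $|a_l|\le l^2(1-\cos u)$. Put $u=t-2\pi jx$, and integrate against the measure which Lemma 2 assigns to $z^{(n)}$ at lag $j$. The integral of $e^{iu}$ tends to the real number $r^j$, so

$$\big|c(j,l)-e^{2\pi ijlx}\big|\le l^2(1-r^j)\le l^2\delta. \tag{5}$$

*Step 1: a rational approximation.* Fix $k\in K$ and put $\tau=kx$. By (2) and (5), for $1\le l\le3p$,

$$\cos2\pi l\tau\ge-\Gamma-9p^2\delta>-\cos(\pi/p).$$

Equivalently,

$$\operatorname{dist}\big(l\tau,\;\tfrac12+\mathbf Z\big)>\frac1{2p}. \tag{6}$$

By Dirichlet's approximation theorem, there are coprime integers $a,q$ with $1\le q\le3p$ and $|q\tau-a|<1/(3p)$. Then $|l\tau-la/q|<1/(3p)$ for $1\le l\le q$.

If $q$ is even, then $l=q/2$ violates (6). Suppose that $q$ is odd and $q\ge p$. Choose $1\le l\le q$ with $la/q\equiv\frac12\pm\frac1{2q}\pmod1$, taking the minus sign if $\tau\ge a/q$ and the plus sign otherwise. The two errors have opposite signs, so the distance in (6) is at most $\max\big(\frac1{2q},\frac1{3p}\big)$. This is again a violation. Hence $q$ is odd and $q<p$.

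*Step 2: the denominator exceeds one and is coprime to $k$.* By (3) and (5),

$$(1-\Gamma)\,v(q)\le1-\cos2\pi q\tau+q^2\delta\le\frac{2\pi^2}{9p^2}+\frac\Delta9 .$$

Since $\sin y\ge3y/\pi$ on $[0,\pi/6]$, we also have

$$1-\Gamma=\Delta+2\sin^2\frac\pi{2p}\ge\Delta+\frac9{2p^2}.$$

Therefore

$$(1-\Gamma)\,\frac{1-\Delta/9}2\;\ge\;\frac{1-\Gamma}2-\frac\Delta{18}\;\ge\;\frac9{4p^2}+\frac{4\Delta}9\;>\;\frac{2\pi^2}{9p^2}+\frac\Delta9 .$$

It follows that $2v(q)<1-\Delta/9$. In particular $q\ne1$.

Now the upper bound in (3), together with (5), gives

$$1-\cos2\pi jqx\le2v(q)+q^2\delta<1,\qquad1\le j\le k.$$

Write $qx=b+y$ with $b\in\mathbf Z$ and $|y|\le1/2$. If $k|y|\ge1/4$, then the first $j$ with $j|y|\ge1/4$ has $j|y|<3/4$, which contradicts the last display. Hence $k|y|<1/4$.

Since $q\tau=kb+ky$ lies within $1/(3p)$ of the integer $a$, we must have $a=kb$. Thus $q$ is coprime to both $k$ and $b$, and $|qx-b|<1/(3p)$.

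*Step 3: comparing the lags.* Suppose that two members of $K$ produce the reduced fractions $b/q$ and $b'/q'$. Then

$$|bq'-b'q|\le q'|qx-b|+q|q'x-b'|<\frac{q+q'}{3p}<1,$$

so the fractions coincide. Hence a single odd integer $q$, with $1<q<p$, is coprime to every member of $K$. Any prime factor of $q$ contradicts the definition of $p$. ∎

## 5. The threshold for maximal correlation.

Theorem 3 shows that $\gamma_1<1/2$ forces $\rho_n$ to decay geometrically. By Example 4, it does not force $\rho_1<1$. That example turns out to be extremal.

**Theorem 4.** *If $\gamma=\gamma_k<(\sqrt5-1)/4$, then*

$$\rho_k\le1-\frac{(1-2\gamma-4\gamma^2)^2}{4050}.$$

*There is a chain with $\gamma_1=(\sqrt5-1)/4$ and $\rho_1=1$.*

**Proof.** The second assertion is Example 4. For the first, put $U=X_0$ and $V=X_k$. Let $g,h$ be real functions with mean zero and variance one, and define $\epsilon\ge0$ by

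$$\epsilon^2=\mathbf E\big(g(U)-h(V)\big)^2=2-2\operatorname{corr}\big(g(U),h(V)\big).$$

It suffices to prove that $45\epsilon\ge1-2\gamma-4\gamma^2$. We may assume that $\epsilon\le1/45$.

*Step 1: reduction to sets.* This step is the familiar rounding argument behind Cheeger's inequality (cf. Witsenhausen, 1975; Lawler and Sokal, 1988). Let $c$ be a median of the equal mixture of the laws of $g(U)$ and $h(V)$. Put

$$G=(g-c)|g-c|,\qquad H=(h-c)|h-c|,\qquad S=\mu(|G|)+\mu(|H|)=2+2c^2.$$

Using $\big|s|s|-t|t|\big|\le|s-t|(|s|+|t|)$ and Cauchy–Schwarz,

$$\mathbf E|G(U)-H(V)|\le\epsilon\sqrt{2S}\le\epsilon S.$$

Let $(A_s,B_s)$ be $(\{G>s\},\{H>s\})$ for $s>0$, and $(\{G<s\},\{H<s\})$ for $s<0$. Then $\mu(A_s)+\mu(B_s)$ is at most one, and its integral over $s$ is $S$. The integral of $\mathbf P\big(\mathbf 1_{A_s}(U)\ne\mathbf 1_{B_s}(V)\big)$ is $\mathbf E|G(U)-H(V)|$. So for some sets $A,B$,

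$$\sigma:=\mu(A)+\mu(B)\in(0,1],\qquad e:=\mathbf P\big(\mathbf 1_A(U)\ne\mathbf 1_B(V)\big)\le\epsilon\sigma .$$

*Step 2: constraints on the transitions.* For $i=0,1,2$, let $C_i=\{\mathbf 1_A+\mathbf 1_B=i\}$ and $p_i=\mu(C_i)$. Then $\sigma=p_1+2p_2$, so $p_2\le1/2$. Put

$$F_{ij}=\tfrac12\big[\mathbf P(U\in C_i,V\in C_j)+\mathbf P(U\in C_j,V\in C_i)\big].$$

This symmetric matrix has row sums $p_i$.

Outside an event of probability $e$, we have $U\in A$ if and only if $V\in B$. In that case:

- there is no transition between $C_0$ and $C_2$;
- a transition from $C_1$ to $C_2$ starts in $A\setminus B$, and one from $C_2$ to $C_1$ ends in $B\setminus A$;
- a transition from $C_1$ to $C_0$ starts in $B\setminus A$, and one from $C_0$ to $C_1$ ends in $A\setminus B$;
- a transition within $C_1$ reverses the sign of $d=\mathbf 1_A-\mathbf 1_B$.

The last fact, with (2), gives $-\gamma p_1\le\mathbf E\,d(U)d(V)\le-F_{11}+2e$. Altogether,

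$$F_{02}\le\frac e2,\qquad F_{10},\,F_{12}\le\frac{p_1+e}2,\qquad F_{11}\le\gamma p_1+2e. \tag{7}$$

Next apply (3) to $\mathbf 1_{C_2}$. Since $\gamma<1/3$,

$$\frac{p_2}3\le(1-\gamma)p_2(1-p_2)\le F_{21}+F_{20}\le\frac{p_1}2+e.$$

Hence $\sigma\le4p_1+6\epsilon\sigma$, which implies $\sigma\le5p_1$. Thus $p_1>0$, and $\eta:=e/p_1\le5\epsilon$. It remains to show that

$$9\eta\ge1-2\gamma-4\gamma^2. \tag{8}$$

This is immediate unless $1-2\gamma-5\eta>0$, which we now assume.

Put $s_i=F_{1i}/p_1$ and $t=(1+\eta)/2$. By (7),

$$s_0\le t,\qquad s_2\le t,\qquad s_0+s_2-t\ge\tfrac12(1-2\gamma-5\eta)>0.$$

So $s_0$ and $s_2$ are positive, and hence so are $p_0$ and $p_2$. Expanding $(t-s_0)(t-s_2)\ge0$ gives

$$s_0s_2\ge t(s_0+s_2-t)\ge\tfrac14(1-2\gamma-5\eta). \tag{9}$$

*Step 3: a discriminant.* The stochastic matrix $M_{ij}=F_{ij}/p_i$ is reversible. Its two eigenvalues on mean-zero functions are lag-$k$ autocorrelations of functions constant on each $C_i$. They therefore lie in $[-\gamma,\gamma]$.

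These are also the eigenvalues of $M$ acting on vectors $(u_0,u_1,u_2)$ modulo constants. In the coordinates $(u_0-u_1,\,u_2-u_1)$, that action has matrix

$$\begin{pmatrix}M_{00}-s_0&M_{02}-s_2\\M_{20}-s_0&M_{22}-s_2\end{pmatrix}.$$

The squared difference of its eigenvalues is at least four times the product of its off-diagonal entries. Hence

$$\gamma^2\ge(s_2-M_{02})(s_0-M_{20})\ge s_0s_2-s_0M_{02}-s_2M_{20}.$$

Since $F_{10}\le p_0$, we have $s_0M_{02}\le F_{02}/p_1\le\eta/2$. Likewise $s_2M_{20}\le\eta/2$. So $\gamma^2\ge s_0s_2-\eta$, and (9) gives (8). ∎

**Remark.** Only the joint law of $(U,V)$ was used. Theorem 4 thus bounds the maximal correlation of any two identically distributed random variables in terms of $\sup_h|\operatorname{corr}(h(U),h(V))|$, provided that this supremum is below $(\sqrt5-1)/4$.

## 6. Application to de-initialising chains.

Let $Y_n=f(X_n)$, where $f$ takes values in a standard Borel space and is not $\mu$-a.e. constant. Following RR, $\{Y_n\}$ is *de-initialising* if, for each $n\ge1$, the variables $X_0$ and $X_n$ are conditionally independent given $Y_n$. We need this only for $n=1$, under stationarity.

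**Theorem 5.** *If $\{f(X_n)\}$ is de-initialising for $\{X_n\}$, then*

$$\gamma_k^f\le\gamma_k\le\frac{1+\gamma_k^f}2 .$$

*The upper bound is attained for every $k\ge1$ and every value of $\gamma_k^f$ in $[0,1]$.*

**Proof.** The lower bound is trivial, and Example 5 attains the upper bound. To prove the upper bound, let $\Pi$ be conditional expectation given $f$, acting on $L^2(\mu)$. De-initialising gives $\mathbf E[h(X_1)\mid X_0,Y_1]=(\Pi h)(X_1)$. Conditioning on $X_0$ then yields

$$P=P\Pi. \tag{10}$$

Let $h$ be real, with mean zero and norm one. If $\Pi h=0$, then $AC_{h,k}=0$. Otherwise put $g=\Pi h/\|\Pi h\|$, so that $\langle h,g\rangle=\|\Pi h\|$. By (10),

$$2AC_{h,k}=2\langle h,g\rangle\langle h,P^kg\rangle=\langle g,P^kg\rangle+\big\langle\,2\langle h,g\rangle h-g,\;P^kg\,\big\rangle .$$

The first term has modulus at most $\gamma^f_k$. The second has modulus at most one, because $2\langle h,g\rangle h-g$ is a unit vector. (This is the usual proof of the inequality of Buzano, 1974.) ∎

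So Theorem 7 of RR fails without reversibility. In Example 5 with $k=1$ and $\beta<1$, it fails even though the de-initialising chain is itself reversible. Nevertheless, our bounds on the rate lose nothing when only functions of $f$ are monitored.

**Corollary 6.** *Suppose that $\{f(X_n)\}$ is de-initialising for $\{X_n\}$. Then the bounds on $r$ in Theorems 1 and 3 hold with each $\gamma_k$ replaced by $\gamma_k^f$. If $\gamma_k^f\le1/m$ for an integer $m\ge2$, then for $n\ge1$ and every initial distribution $\mu_0$ with a density in $L^2(\mu)$,*

$$\|\mu_0P^{nk+1}-\mu\|_{TV}\le R_m^{\,n}\,\big\|d\mu_0/d\mu-1\big\|_{L^2(\mu)} .$$

**Proof.** The reduction is an $L^2$ form of Corollary 4 of RR; see also Liu, Wong and Kong (1994). Let $Q$ be the conditional law of $Y_1$ given $Y_0$. As an operator, $Q$ is the restriction of $\Pi P$ to the range of $\Pi$. By (10),

$$\Pi P^n\Pi=Q^n\Pi,\qquad P^n=PQ^{n-1}\Pi .$$

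The first identity shows that the stationary chain with kernel $Q$ has maximal autocorrelations $\gamma_k^f$. The two identities together give

$$\|Q_0^n\|\le\rho_n\le\|Q_0^{n-1}\|,$$

so $Q$ and $P$ have the same rate $r$. Now apply Theorems 1 and 3 to $Q$, and use (1). ∎

## Appendix: A Trigonometric Lemma.

Theorem 1 used the following majorant. Building it by Hermite interpolation is the linear programming method of Yudin (1992) and Cohn and Kumar (2007), specialised to a regular polygon. We check the signs of the coefficients directly.

**Lemma A1.** *For each $N\ge3$, there are $a\in\mathbf R$ and $b_1,\dots,b_{N-2}\ge0$ such that*

$$|\sin t|\le a-\sum_{j=1}^{N-2}b_j\cos2jt\quad\text{for all }t,$$

*and*

$$a+\frac1{N-1}\sum_{j=1}^{N-2}b_j=\frac1{N-1}\cot\frac\pi{2N}.$$

**Proof.** Let $\psi(x)=\sqrt{(1-x)/2}$, so that $|\sin t|=\psi(\cos2t)$. Put $t_l=\pi l/N$ and $x_l=\cos2t_l$. In the list $x_1,\dots,x_{N-1}$ each value occurs twice, except that $-1$ occurs once when $N$ is even. Hence $\prod_{l=1}^{N-1}(x-x_l)\ge0$ on $[-1,1]$.

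Let $H$ be the polynomial of degree at most $N-2$ which interpolates $\psi$ at this list, counting multiplicity. For $-1\le x<1$, the remainder formula gives

$$\psi(x)-H(x)=\frac{\psi^{(N-1)}(\xi)}{(N-1)!}\prod_{l=1}^{N-1}(x-x_l)$$

for some $\xi<1$. Every derivative of $\psi$ is negative on $(-\infty,1)$. So $\psi\le H$ on $[-1,1)$, and by continuity at $1$ as well.

Write

$$F(t)=H(\cos2t)=\sum_{|j|\le N-1}c_je^{2ijt},$$

where $c_j=c_{-j}$ is real and $c_{N-1}=0$. Take $a=c_0$ and $b_j=-2c_j$. This gives the majorisation. Averaging the equalities $F(t_l)=\sin t_l$ over $l=1,\dots,N-1$ gives the stated identity, because $\sum_{l=1}^{N-1}\cos2jt_l=-1$ for $1\le j\le N-1$, and

$$\sum_{l=1}^{N-1}\sin st_l=\cot\frac{s\pi}{2N}=:\kappa_s\qquad\text{for odd }s.$$

It remains to show that $c_j\le0$ for $j\ge1$. We have $F'(0)=0$, and $F'(t_l)=\cos t_l$ for $1\le l\le N-1$. (At $t_l=\pi/2$, both sides vanish.) Sum $F(t_l)e^{-2ijt_l}$ and $F'(t_l)e^{-2ijt_l}$ over $l=0,\dots,N-1$. For $1\le j\le N-1$, this yields

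$$N(c_j+c_{N-j})=F(0)+\tfrac12(\kappa_{2j+1}-\kappa_{2j-1}),$$

$$N\big(jc_j-(N-j)c_{N-j}\big)=-\tfrac14(\kappa_{2j+1}+\kappa_{2j-1}).$$

Multiplying the first equation by $j$ and subtracting the second gives

$$\frac{4N^2}{j}\,c_{N-j}=4F(0)-D_j,\qquad\text{where}\quad D_j=\frac{(2j-1)\kappa_{2j-1}-(2j+1)\kappa_{2j+1}}j .$$

For $0<s<2N$, the Taylor series of $y\cot y$ gives

$$s\cot\frac{s\pi}{2N}=\frac{2N}\pi-\sum_{n\ge1}e_ns^{2n},\qquad\text{with every }e_n>0.$$

Therefore

$$D_j=\sum_{n\ge1}e_n\,\frac{(2j+1)^{2n}-(2j-1)^{2n}}j .$$

Each fraction is a polynomial in $j$ with nonnegative coefficients, so $D_j\ge D_1$. Finally, $c_{N-1}=0$ means that $4F(0)=D_1$. Hence $c_{N-j}\le0$ for $1\le j\le N-1$. ∎
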